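# Robust Independent Component Analysis Beyond the Root-$n$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis (ICA) recovers independent sources from linear mixtures of them. The RICA method of Leyder et al. (2025) does so by minimizing a robust dependence measure, and is root-$n$ consistent without moment conditions. That guarantee does not cover samples with outliers, and the root-$n$ rate can be far from optimal when sources have heavy tails or irregular densities. We introduce ScanICA, which minimizes a multiscale dependence measure instead. It is root-$n$ consistent whenever at most one source is Gaussian, it tolerates adversarial outliers, and it separates any source with an atom exactly. For arbitrary source densities, its maximal bias in each entry matches that of an oracle who knows the source laws and all other entries, up to a constant factor in the contamination level. For densities with finitely many power-type singularities the same holds for the finite-sample error, at a logarithmic cost in sample size. No method achieves the latter for all densities. The resulting rates range from $n^{-1/2}$ to arbitrarily high powers of $1/n$.

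## 1 Introduction

In independent component analysis one observes $n$ independent copies of
$$X=AS, \tag{1}$$
where $A$ is an unknown nonsingular $d\times d$ matrix and the sources $S_1,\dots,S_d$ are independent. Throughout, $d\ge2$ is fixed, no source is constant, and at most one is Gaussian. The unmixing matrix $A^{-1}$ is then identifiable up to the order and scale of its rows (Comon, 1994).

One way to estimate it is to minimize the dependence between the unmixed components. Chen and Bickel (2005) analyzed a criterion based on characteristic functions, and Matteson and Tsay (2017) used the distance covariance of Székely et al. (2007). Martinoli et al. (2026) proved asymptotic normality of the latter estimator, assuming more than four moments and a nonsingular Hessian. Leyder et al. (2025) made the criterion robust by a bounded data transformation. Their main results state that the resulting RICA estimator is strongly consistent and has error $O_P(n^{-1/2})$, without moment conditions. Its resistance to outliers was studied by simulation.

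Guarantees under adversarial contamination are known under moment conditions (Kothari and Steurer, 2017). For uniform sources, Jia et al. (2023) obtained total variation error $O(\varepsilon)$ in polynomial time when a fraction $\varepsilon$ of the data is corrupted.

It is also known that heavy tails or bounded supports can allow separation faster than root-$n$ (Shereshevski et al., 2001). Similar effects of singular densities are classical in location models (Ibragimov and Has'minskii, 1981). Compton and Valiant (2025) nearly attained the two-point testing bound for the center of an unknown symmetric log-concave mixture, by comparing counts in intervals. Compton and Schramm (2026) extended this to regression, and Wang and Gao (2026) studied instance-optimal location estimation further. These papers are the closest in spirit to ours, and we borrow their benchmark and their use of intervals. In ICA, however, the variables that play the role of regressors are unobserved, and we allow them to have no moments at all.

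In this work we replace the root-$n$ guarantee by bounds that adapt to the source laws, separately for each entry of the unmixing matrix and in the presence of outliers. The accuracy with which source $k$ can be removed from component $j$ depends on the roughness of $S_j$ and the tails of $S_k$. One estimator exploits both, without knowing either of them or the contamination level.

Section 2 defines the error and the benchmarks, and Section 3 constructs the estimator. Section 4 states the results, Section 5 works out explicit rates, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Contamination and error

A sample is *$\varepsilon$-contaminated* if an adversary, after seeing $n$ independent copies of $X$, has replaced at most $\varepsilon n$ of them by arbitrary points.

Given a nonsingular estimate $W$, permute and rescale the rows of $WA$ to write it as $I_d+E$, where $E$ has zero diagonal. We use a permutation that minimizes $\|E\|=\max_{j,k}|E_{jk}|$. The $j$-th recovered component is then
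$$S_j+\sum_{k\ne j}E_{jk}S_k ,$$
so $E_{jk}$ is the amount of source $k$ left in component $j$.

### 2.2 Two oracle benchmarks

Fix $j\neq k$. Consider an oracle who knows all source laws and knows that $A=I_d+u\,e_je_k^T$ for some $|u|\le1$. Let $P_u$ be the corresponding law of $X$. The oracle only has to estimate $u$.

Every ICA estimate gives an estimate of $u$. Take the row $w_i$ that maximizes $|W_{ij}|/\|w_i\|$ and put $\hat u=-W_{ik}/W_{ij}$. When $\|E\|$ is small, $|\hat u-u|=|E_{jk}|$.

The first benchmark is the total variation modulus
$$m_{jk}(\varepsilon)=\sup\{|u|\le 1:\ \mathrm{TV}(P_u,P_0)\le\varepsilon\}.$$
An adversary can move two such laws to their midpoint. Hence the oracle's maximal asymptotic bias is at least $m_{jk}(\varepsilon)/2$, as in Donoho and Liu (1988) and He and Simpson (1993).

For finite samples, call two laws *$(n,\varepsilon)$-indistinguishable* if no test based on an $\varepsilon$-contaminated sample of size $n$ keeps both error probabilities at most $1/4$ against all adversaries. Put
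$$r_{jk}(n,\varepsilon)=\sup\{|u|\le1:\ P_u\text{ and }P_0\text{ are }(n,\varepsilon)\text{-indistinguishable}\}.$$
For every $u$ in this set, the oracle errs by at least $|u|/2$ with probability above $1/4$ under one of the two laws.

## 3 Multiscale robust independent component analysis

### 3.1 A multiscale dependence measure

RICA computes the distance correlation after applying one bounded transformation, the bowl transform, at a fixed scale. We use the indicators of all intervals, bounded or not. The distance covariance of two indicators is determined by their ordinary covariance, so we work with the latter.

For $w,v\in\mathbb R^d$, let $Q_n$ be the empirical law of the pairs $(w^Tx_i,v^Tx_i)$, and let $Q_n^\times$ be the product of its marginals. For a rectangle $R=I\times J$, the covariance of the two indicators is
$$c_n(R)=Q_n(R)-Q_n^\times(R).$$
Fix $\delta\in(0,1)$ and put
$$\lambda=K_0\sqrt{\frac{d\log n}{n}},\qquad \lambda_0=K_0\sqrt{\frac{d+\log(1/\delta)}{n}},$$
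where $K_0$ is the universal constant chosen in Lemma 1. Define
$$D_n(w,v)=\max\Big\{\sup_{R_1,\dots,R_m}\sum_{i=1}^m\Big(|c_n(R_i)|-\lambda\sqrt{Q_n^\times(R_i)+\lambda^2}\Big),\ \ \sup_R|c_n(R)|-\lambda_0\Big\}. \tag{2}$$
The first supremum runs over all finite families of disjoint rectangles, including the empty family.

Each rectangle is thus allowed its own sampling noise, while the outliers have to be shared among the rectangles. Scanning rectangles is familiar from independence testing (Gorsky and Ma, 2022), and Jia et al. (2023) also check intersections of two slabs.

### 3.2 ScanICA

Like RICA, we compare each component with the remaining ones. For a matrix $W$ with rows $w_1,\dots,w_d$, put
$$\mathcal J_n(W)=\max_j\ \sup_{v\in\mathrm{span}\{w_k:\,k\ne j\}}D_n(w_j,v).$$
The ScanICA estimate $\widehat W$ is any minimizer of $\mathcal J_n$ over all nonsingular matrices. It exists because $\mathcal J_n$ takes finitely many values. The set of minimizers is affine equivariant, and no whitening is needed.

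## 4 Theoretical analysis

From here on, $E$ is the error matrix of $\widehat W$. The positive constants $c,C,\varepsilon_0,n_0$ depend only on the source laws. The upper bounds hold for every $A$, every adversary and every minimizer.

We first recover the conclusions of Propositions 1 and 2 of Leyder et al. (2025) under model (1) alone, and extend them to contaminated samples.

**Proposition 1.** *Let $\varepsilon\le\varepsilon_0$. Then $\limsup_n\|E\|\le C\varepsilon$ almost surely, and*
$$\|E\|\le C\varepsilon+O_P(n^{-1/2}).$$
*If $S_j$ has an atom and $n\ge n_0$, then row $j$ of $E$ is exactly zero with probability at least $1-n^{-2}$.*

The next two propositions are the main results. The first determines the maximal bias, without any condition on shape, smoothness or tails.

**Proposition 2.** *Suppose that the sources have densities $f_1,\dots,f_d$, and let $\varepsilon\le\varepsilon_0$. Then almost surely, for all $j\ne k$,*
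$$\limsup_{n\to\infty}|E_{jk}|\le m_{jk}(C\varepsilon).$$
*This bound is $o(\varepsilon)$ as $\varepsilon\to0$ if $\mathbb E|S_k|=\infty$ or $f_j$ has no version of bounded variation. In all other cases $m_{jk}(\varepsilon)\ge c\varepsilon$.*

A minimum distance estimator is known to attain the modulus of the whole model (Donoho and Liu, 1988). Proposition 2 says more: the unknown source laws and the other unknown entries cost only a constant factor in $\varepsilon$.

The finite-sample result needs some regularity. A density $f$ has *finite Fisher information* on an open set if $\sqrt f$ is locally absolutely continuous there, with square integrable derivative. We call $f$ *tame* if there is a finite set $\Gamma$ such that $f$ has finite Fisher information outside every closed neighborhood of $\Gamma$, and on each side of each $y_0\in\Gamma$ one of the following holds:

- **(F)** The Fisher information remains finite up to $y_0$.
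- **(R)** The density is continuously differentiable on that side near $y_0$, and $y\mapsto|f'(y_0\pm y)|$ is positive and regularly varying at $0$ with index greater than $-2$.

This allows jumps, cusps and poles, both inside the support and at its boundary. It includes the Student, gamma, beta, Weibull and Pareto laws and all finite Gaussian mixtures.

**Proposition 3.** *Suppose that $S_j$ has a tame density, the other sources being arbitrary. If $\varepsilon\le\varepsilon_0$ and $n\ge n_0$, then with probability at least $1-\delta-n^{-2}$,*
$$|E_{jk}|\le r_{jk}\big(\lfloor cn/\log^3n\rfloor,\ C\varepsilon\big)\qquad\text{for all }k\neq j.$$

The constants do not depend on $\delta$, so in this result one may take $\delta=n^{-2}$. Unlike Proposition 2, it cannot be extended to all densities, whatever method is used.

**Proposition 4.** *Let $d=2$, $(j,k)=(1,2)$, and let $S_2$ be logistic. For every sequence of estimators $\hat u_n$ there is a density of $S_1$ such that, for infinitely many $n$,*
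$$r_{12}(\lfloor\log n\rfloor,0)\le e^{-n}\qquad\text{and}\qquad\max_{u\in\{0,2/n\}}P_u^n\big(|\hat u_n-u|\ge1/n\big)>1/3 .$$

## 5 Examples

Up to location and scale, let $S_j$ have a gamma, Weibull or beta law whose smallest shape parameter is $\beta<2$. Alternatively, let it have finite Fisher information on $\mathbb R$, and put $\beta=2$. Let $P(|S_k|>y)\asymp y^{-\alpha}$ as $y\to\infty$, or let $S_k$ have all moments and put $\alpha=\infty$. With $\gamma=\min(\alpha,\beta)$ and $\eta=\varepsilon+1/n$, define
$$\rho_\gamma(n,\varepsilon)=\begin{cases}\eta^{1/\gamma}&\text{if }\gamma\le1,\\ \eta+\eta\,(n\eta^2)^{1/\gamma-1}&\text{if }1<\gamma\le2.\end{cases}$$

**Corollary 1.** *For $\varepsilon\le\varepsilon_0$ and $n\ge n_0$, with probability at least $1-\delta-n^{-2}$,*
$$|E_{jk}|\le C\rho_\gamma(n/\log n,\varepsilon).$$
*If $\alpha\notin\{1,\beta\}$, then $r_{jk}(n,\varepsilon)\ge c\,\rho_\gamma(n,\varepsilon)$.*

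The table lists some cases, ignoring logarithms. Its last row comes from Proposition 1.

| $S_j$ | $S_k$ | Error for $\varepsilon=0$ | Maximal bias |
|---|---|---|---|
| finite Fisher information | all moments | $n^{-1/2}$ | $\varepsilon$ |
| finite Fisher information | Student $t_{3/2}$ | $n^{-2/3}$ | $\varepsilon$ |
| finite Fisher information | Student $t_{1/2}$ | $n^{-2}$ | $\varepsilon^2$ |
| uniform or exponential | all moments | $n^{-1}$ | $\varepsilon$ |
| $\chi^2_1$ | all moments | $n^{-2}$ | $\varepsilon^2$ |
| has an atom | arbitrary | $0$ | $0$ |

For $1<\gamma<2$, the optimal error is not the sum of the last two columns. In the second row it is $(\varepsilon/n)^{1/3}$ throughout the range $n^{-1}\le\varepsilon\le n^{-1/2}$.

## 6 Discussion

Measuring dependence at all scales turns the root-$n$ guarantee for robust ICA into oracle bounds for the bias and the finite-sample error. Leyder et al. (2025) note that a robust method may miss dependence located in the tails. Our results show that an estimator can use nearly all the information in the tails and still resist adversarial outliers.

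The results concern a new estimator, not RICA itself. The dimension is fixed, and the constants, including $\varepsilon_0$, depend on the source laws. The objective is combinatorial, and we offer neither a fast algorithm nor simulations. We do not know whether the logarithms in Proposition 3 can be removed.

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.

Chen, A. and Bickel, P. J. (2005). Consistent independent component analysis and prewhitening. *IEEE Transactions on Signal Processing* 53.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

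Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Annals of Statistics* 16.

Gorsky, S. and Ma, L. (2022). Multi-scale Fisher's independence test for multivariate dependence. *Biometrika* 109.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Annals of Statistics* 21.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jia, H., Kothari, P. K. and Vempala, S. S. (2023). Beyond moments: robustly learning affine transformations with asymptotically optimal error. arXiv:2302.12289.

Kagan, A. M., Linnik, Y. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

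Kothari, P. K. and Steurer, D. (2017). Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.

Leyder, S., Raymaekers, J., Rousseeuw, P. J., Van Deuren, T. and Verdonck, T. (2025). Independent component analysis by robust distance correlation. arXiv:2505.09425.

Martinoli, M., Di Francesco, D., Moneta, A. and Seri, R. (2026). Distance covariance for ICA-based identification: asymptotic theory and estimation. arXiv:2612.18562.

Matteson, D. S. and Tsay, R. S. (2017). Independent component analysis via distance covariance. *Journal of the American Statistical Association* 112.

Pensia, A., Jog, V. and Loh, P.-L. (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory* 70.

Shereshevski, Y., Yeredor, A. and Messer, H. (2001). Super-efficiency in blind signal separation of symmetric heavy-tailed sources. *IEEE Workshop on Statistical Signal Processing*.

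Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics* 35.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

# Supplementary Material

## A Proofs of the results in Sections 4 and 5

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the source laws. For a signed measure, $\|\cdot\|$ is the total variation norm. We write $\mu_z$ for the translate of $\mu$ by $z$, and $|R|$ for Lebesgue measure.

For nonnegative numbers $p,p'$, write
$$p\approx_{a,b}p'\quad\text{if}\quad|p-p'|\lesssim a+b^2+b\sqrt{p+p'} .$$
We use three rules.

1. One may replace $p+p'$ by $\min(p,p')$, since $Cb\sqrt{|p-p'|}\le(|p-p'|+C^2b^2)/2$. Consequently the relation can be chained a bounded number of times.
2. The relation survives multiplication of both sides by a bounded factor. By Cauchy–Schwarz, it also survives integration against a measure of bounded mass.
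3. It holds if $p,p'$ are bounded and $|\sqrt p-\sqrt{p'}|\lesssim a+b$.

### A.1 Proof of Proposition 1

Let $B$ be nonsingular, and let $Y_1,\dots,Y_d$ be the components of $BS$. A *pair law* of $B$ is the law $Q$ of $(Y_j,V)$, where $V$ is a linear combination of the $Y_k$ with $k\neq j$. Let $Q^\times$ be the product of its marginals. We call $B$ *$(\varepsilon,\lambda)$-separating* if
$$\sum_i\Big(|Q(R_i)-Q^\times(R_i)|-\lambda\sqrt{Q^\times(R_i)}-\lambda^2\Big)_+\le\varepsilon \tag{A.1}$$
for all its pair laws and all finite families of disjoint rectangles.

**Lemma 1.** *There are events $\Omega_n$ with $P(\Omega_n)\ge1-n^{-2}$ and variables $\Delta_n=O_P(n^{-1/2})$ with $P(3\Delta_n>\lambda_0)\le\delta$, both determined by the clean sample, such that on $\Omega_n$:*

*(a) $\Delta_n\le\lambda$, and $\widehat WA$ is $\big(C\varepsilon+C(3\Delta_n-\lambda_0)_+,\,C\lambda\big)$-separating;*

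*(b) its pair laws satisfy $|Q(R)-Q^\times(R)|\lesssim\varepsilon+\lambda_0+\Delta_n$ for all rectangles $R$.*

*Proof.* The sets $\{x:w^Tx\in I,\ v^Tx\in J\}$ form a class of VC dimension $O(d)$. Let $\widehat P$ be the clean empirical law and $P$ the law of $X$. The ordinary and relative VC inequalities (Boucheron et al., 2005, Section 3 and Theorem 5.1) show that each of the following bounds over this class holds with probability at least $1-\xi$:
$$\Delta_n:=\sup|\widehat P-P|\le C\sqrt{\frac{d+\log(1/\xi)}n},\qquad \sup\Big|\sqrt{\widehat P}-\sqrt P\Big|\le C\sqrt{\frac{d\log n+\log(1/\xi)}n}.$$
Here $C$ is universal. Let $\Omega_n$ be the event that the second supremum is at most $\lambda/7$. A large universal $K_0$ gives the stated probabilities, and $\Delta_n\le 2\lambda/7$ on $\Omega_n$.

Consider the clean sample at $W=A^{-1}$, where $Q=Q^\times$. On $\Omega_n$ we have $|\sqrt{Q_n}-\sqrt{Q_n^\times}|\le3\lambda/7$ for every rectangle, so
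$$|c_n|\le\tfrac67\lambda\sqrt{Q_n^\times}+\tfrac9{49}\lambda^2\le\lambda\sqrt{Q_n^\times+\lambda^2}.$$
Also $|c_n|\le3\Delta_n$. Thus the clean objective at $A^{-1}$ is at most $(3\Delta_n-\lambda_0)_+$.

Contamination changes $Q_n$ by at most $2\varepsilon$ and $Q_n^\times$ by at most $4\varepsilon$ in norm. Since $s\mapsto\lambda\sqrt{s+\lambda^2}$ is $\frac12$-Lipschitz, it changes $\mathcal J_n$ by at most $8\varepsilon$. The clean objective at $\widehat W$ is therefore at most $16\varepsilon+(3\Delta_n-\lambda_0)_+$. The second term in (2) now gives (b).

Let $e_R$ be the positive part of the clean summand of $R$ in (2). By rule 3,
$$Q(R)\approx Q_n(R)\approx Q_n^\times(R)\approx Q^\times(R)$$
with parameters $(e_R,\lambda)$. Rule 1 and summation give (a). ∎

We next reduce the problem to two dimensions. Suppose that $B=I_d+E$ with $\|E\|$ small, and fix a row $j$ with $t=\max_k|E_{jk}|>0$. Put
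$$Z=\sum_kE_{jk}S_k=tU,\qquad Y=Y_j,\qquad V=E_{j,-j}(B_{-j,-j})^{-1}Y_{-j},$$
where $-j$ means that index $j$ is omitted. Then $Z$ is independent of $S_j$, and
$$Y=S_j+Z,\qquad V=Z+\kappa S_j,\qquad|\kappa|\lesssim t\max_k|E_{kj}|. \tag{A.2}$$

**Lemma 2.** *If $\eta$ is small enough and all pair laws of $B$ satisfy $|Q(R)-Q^\times(R)|\le\eta$ for all rectangles, then the error matrix of $B$ satisfies $\|E\|\lesssim\eta$.*

*Proof.* We use two classical results (Kagan et al., 1973). By the Darmois–Skitovich theorem, if two linear forms in independent variables are independent, then each variable occurring in both is Gaussian. By Cramér's theorem, the independent summands of a Gaussian variable are Gaussian.

If the lemma fails, there are $B_m$ and $\eta_m\to0$ with $\|E_m\|>m\eta_m$. Normalize the rows to unit length and pass to a limit $B_*$. Each component of $B_*S$ is independent of every linear combination of the others.

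If $B_*$ were singular, a nonconstant component would be independent of itself. So $B_*$ is nonsingular. Each non-Gaussian source occurs in exactly one component, and these components are distinct. If there is a Gaussian source, the remaining component is a multiple of it, and independence prevents it from occurring elsewhere. Hence $E_m\to0$.

Along a subsequence, a fixed row $j$ has $t=\|E_m\|$, and the coefficients of $U$ converge to those of a nonconstant variable $U_*$. For $g,\chi\in C_c^\infty$, put $N(g,\chi)=\mathbb E[g(Y)\chi(V/t)]$. Integration by parts gives
$$N(g,\chi)=\mathbb Eg(Y)\,\mathbb E\chi(V/t)+O(\eta_m). \tag{A.3}$$
Since $\kappa/t=O(t)$, Taylor expansion gives
$$N(g,\chi)=\mathbb Eg(S_j)\,\mathbb E\chi(U)+t\,\mathbb Eg'(S_j)\,\mathbb E[U\chi(U)]+\frac\kappa t\,\mathbb E[S_jg(S_j)]\,\mathbb E\chi'(U)+O(t^2).$$
No moments are needed, because the compact supports confine $(S_j,U)$ to a bounded set.

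For a nonconstant variable $T$ with law $\mu$, consider the functionals $\mathbb Eg(T)$, $\mathbb E[Tg(T)]$ and $\mathbb Eg'(T)$ on $C_c^\infty$. A linear relation among them is a distributional equation $c_1\mu'=(c_2+c_3y)\mu$. As in Stein's characterization, a nontrivial relation forces $c_1c_3\neq0$ and $\mu$ to be Gaussian. By Cramér's theorem, $S_j$ and $U_*$ are not both Gaussian. We can therefore choose $g_1,\chi_1$ with
$$\mathbb Eg_1(S_j)=\mathbb E\chi_1(U_*)=0,\qquad\mathbb Eg_1'(S_j)=\mathbb E[U_*\chi_1(U_*)]=1,\qquad\mathbb E[S_jg_1(S_j)]\,\mathbb E\chi_1'(U_*)=0.$$
Choose also $g_0,\chi_0$ with $\mathbb Eg_0(S_j)=\mathbb E\chi_0(U_*)=1$. Then
$$\big(N(g_i,\chi_l)\big)_{i,l=0,1}=\begin{pmatrix}1+o(1)&o(1)\\O(t)&t+o(t)\end{pmatrix}.$$
Its determinant is $t+o(t)$, but (A.3) shows that it is $O(\eta_m)$. This is a contradiction. ∎

The next lemma removes the term $\kappa S_j$ from (A.2), one scale of $Z$ at a time. In it, $\varepsilon,\lambda\ge0$ are arbitrary small numbers and $B=I_d+E$ is $(\varepsilon,\lambda)$-separating. Lemma 2 gives
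$$t\lesssim\varepsilon+\lambda,\qquad|\kappa|\lesssim t(\varepsilon+\lambda).$$

Translate and rescale the sources so that $0$ and $1$ belong to each support. This preserves (A.1) and multiplies $E_{jk}$ and the oracle's parameter $u$ by the same fixed factor. In the new coordinates, $P_u$ shifts $S_j$ by $u(S_k+s_k)$ for a constant $s_k$. Let $\mu$ and $\pi$ be the laws of $S_j$ and $Y$.

Take three trapezoidal functions with values in $[0,1]$:

| Function | Support | Equal to 1 on |
|---|---|---|
| $\zeta_0$ | $[-1/4,1/4]$ | $[-1/8,1/8]$ |
| $\zeta_1$ | $[1/2,3]$ | $[3/4,9/4]$ |
| $\zeta_\infty$ | $[1/2,\infty)$ | $[3/4,\infty)$ |

For a constant $x_0>0$, the *scales* are the numbers $x=\pm2^it$ with $i\ge0$ and $|x|\le x_0$. Put $\chi_0(z)=\zeta_0(z/t)^2$ and $\chi_x(z)=\zeta_1(z/x)^2$. For $x=0$ and for each scale, define
$$q_x=\mathbb E\chi_x(Z),\qquad\nu_x(dz)=\chi_x(z)P(Z\in dz)/q_x,\qquad\sigma_x=\mu*\nu_x .$$
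Statements that involve division by $q_x$ refer only to scales with $q_x>0$.

**Lemma 3.** *Fix a compact interval $K$ and then a sufficiently small $x_0$. If $\varepsilon+\lambda$ is small enough, then $\max(q_t,q_{-t})\gtrsim1$, and there are $a_x\geq0$ with $\sum_xq_xa_x\lesssim\varepsilon$ such that, with $b_x=\lambda/\sqrt{q_x}$, every scale $x$ satisfies:*

*(a) $|x|\lesssim a_x+b_x$;*

*(b) $\sigma_x(I)\approx_{a_x,b_x}\sigma_0(I)$ for all intervals $I\subset K$;*

*(c) $P(T/x\in[1,2])\lesssim q_x$ for each $T=E_{jk}S_k$. Moreover, $P(|T|>x_0)\lesssim\varepsilon+\lambda^2$.*

*Proof.* With probability bounded below, all sources lie within $1/(8d)$ of prescribed values in $\{0,1\}$. Hence $q_0\gtrsim1$, $\max(q_t,q_{-t})\gtrsim1$ and $P(|Z-T|\le t/8)\gtrsim1$. Since $T$ and $Z-T$ are independent, the first part of (c) follows.

*Step 1: removing $\kappa$.* Let $\chi=\zeta^2$ be one of $\chi_0$, $\chi_x$ and $\zeta_\infty(\pm\,\cdot/x_0)^2$. Put $\ell=t$, $|x|$ or $x_0$, respectively, and let $J$ be the support of $\chi$.

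Suppose $Y\in K$. If $|Z|\ge4$, then $V=(1-\kappa)Z+\kappa Y$ shows that $\zeta(V)=\zeta(Z)$. Otherwise $S_j$ is bounded, and $|\zeta(V)-\zeta(Z)|\lesssim(\varepsilon+\lambda)t/\ell$. The triangle inequality in $L^2$ and rule 3 give, for $I\subset K$,
$$\mathbb E[1_I(Y)\chi(Z)]\approx_{\varepsilon t/\ell,\,\lambda}\mathbb E[1_I(Y)\chi(V)].$$

Let $e(J)$ be the supremum of the summand in (A.1) over rectangles contained in $\mathbb R\times J$. The upper level sets of $\chi$ are subintervals of $J$. Integrating over them gives
$$\mathbb E[1_I(Y)\chi(V)]\approx_{e(J),\,\lambda}\pi(I)\,\mathbb E\chi(V).$$
Define $q$ and $\sigma$ from $\chi$ as above. Dividing by $q$ yields
$$\sigma(I)\approx_{a,b}h\,\pi(I),\qquad h=\frac{\mathbb E\chi(V)}q,\quad a=\frac{e(J)+\varepsilon t/\ell}q+\varepsilon,\quad b=\frac\lambda{\sqrt q}. \tag{A.4}$$
This defines $a_x$ and $h_x$. The supports of the $\chi_x$ fall into three families of disjoint intervals. Thus, summing over scales, $\sum e(J)\le3\varepsilon$, $\sum q_x\le3$ and $\sum t/|x|\le4$. It follows that $\sum q_xa_x\lesssim\varepsilon$. Note also that $a_0\lesssim a_x$ and $b_0\lesssim b_x$.

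*Step 2: parts (a) and (b).* Both are trivial unless $a_x+b_x$ is below a small constant. Before choosing $x_0$, enlarge $K$ so that it contains the supports of functions $g_0,g_1\in C_c^\infty$ with
$$\mathbb Eg_0(S_j)=1,\qquad \mathbb Eg_1(S_j)=0,\qquad \mathbb Eg_1'(S_j)=1,$$
and so that $\sigma_x$, $\sigma_0$ and $\pi$ all give it mass at least $1/2$.

Taking $I=K$ in (A.4) shows that $h_x,h_0\asymp1$. Hence $\sigma_x(I)\approx_{a_x,b_x}\vartheta\sigma_0(I)$ with $\vartheta=h_x/h_0\asymp1$. Integration by parts gives
$$\Big|\int g_i\,d\sigma_x-\vartheta\int g_i\,d\sigma_0\Big|\lesssim a_x+b_x .$$
Let $\bar z_x,\bar z_0$ be the means of $\nu_x,\nu_0$. Taylor expansion for $i=0$ and $i=1$ yields
$$|1-\vartheta|\lesssim|x|+a_x+b_x,\qquad|\bar z_x-\vartheta\bar z_0|\lesssim x^2+a_x+b_x .$$
Since $|\bar z_x-\bar z_0|\ge|x|/4$ and $|\bar z_0|\le|x|/4$, we obtain $|x|\lesssim x^2+a_x+b_x$. The constant does not depend on $x_0$, so a small $x_0$ gives (a). Then $|1-\vartheta|\lesssim a_x+b_x$, which gives (b).

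*Step 3: the rest of (c).* By symmetry it suffices to show that $q\lesssim\varepsilon+\lambda^2$ for $\chi=\zeta_\infty(\cdot/x_0)^2$. As $0$ is in the support of $\mu$, there are $c_1>0$ and a bounded interval $I=(-M,x_0/4)$ with
$$\mu(I)\ge\mu((-\infty,-x_0/4])+3c_1\ge\sigma(I)+3c_1 .$$
Step 1 applies to this interval too. For every $M'$, independence and the triangle inequality in $L^2$ give
$$\sqrt h\ge P(|S_j|\le M')^{1/2}-CM'|\kappa|/(x_0\sqrt q).$$
Suppose that $q\ge C'(\varepsilon+\lambda^2)$. Choose $M'$ large, then $C'$ large, then $\varepsilon+\lambda$ small. Since $Z\to0$ in probability as $t\to0$, we get $h\pi(I)\ge\mu(I)-c_1$. The numbers $a,b$ in (A.4) are small, so $\sigma(I)\ge\mu(I)-2c_1$. This is a contradiction. ∎

We record a form of part (b) for later use. Reflecting if necessary, take $x>0$ and put
$$H(z)=\nu_0((-\infty,z])-\nu_x((-\infty,z]),\qquad G(y)=\int H(y-s)\,\mu(ds).$$
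Then $0\le H\le1$, $H$ vanishes outside $[-3x,3x]$, and $H=1$ on $[x/4,x/2)$. The function $G$ is the difference of the distribution functions of $\sigma_0$ and $\sigma_x$. So for $y<y'$ in $K$,
$$|G(y')-G(y)|\lesssim a_x+b_x^2+b_x\sqrt{\mu([y-3x,y'+3x])}. \tag{A.5}$$

**Proof of Proposition 1.** On $\Omega_n$ and for large $n$, Lemmas 1 and 2 give $\|E\|\lesssim\varepsilon+\lambda_0+\Delta_n$. By Borel–Cantelli, $\Omega_n$ holds eventually almost surely. This proves the first two claims.

Now let $\mu$ have an atom at $y_0$, and suppose that $t>0$. On $\Omega_n$ the matrix $\widehat WA$ is $(C(\varepsilon+\lambda),C\lambda)$-separating. Reflecting if necessary, we have $q_t\gtrsim1$, so $a_t+b_t\lesssim\varepsilon+\lambda$. Fix a non-atom $y<y_0$ and let $K$ contain both points in its interior. Then $G(y_0+t/4)\ge\mu(\{y_0\})$, while $G(y)\le\mu([y-3t,y+3t])$ tends to zero with $t$. For small $\varepsilon+\lambda$ this contradicts (A.5). ∎

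### A.2 Proof of Proposition 2

The main step is a sharp stability result for the Darmois–Skitovich theorem in total variation.

**Lemma 4.** *Let the sources have densities. If $\varepsilon$ is small and all pair laws of $B$ satisfy $\|Q-Q^\times\|\le\varepsilon$, then its error matrix satisfies $\|P_{E_{jk}}-P_0\|\lesssim\varepsilon$ for all $j\ne k$.*

*Proof.* The matrix $B$ is $(\varepsilon,0)$-separating. Lemma 3 shows that every entry satisfies
$$\mathbb E\min(1,|E_{jk}S_k|)\lesssim t+\sum_xq_x|x|+\varepsilon\lesssim\varepsilon .$$
Fix a row $j$ with $t>0$. Applying this bound to the entries of column $j$ and using (A.2), we get
$$\mathbb E\min(1,|\kappa S_j|/t)\lesssim\varepsilon. \tag{A.6}$$
Put
$$\omega(s)=\sup_{|z|\le s}\|\mu_z-\mu\|,\qquad D=\mathbb E\|\mu_Z-\pi\|.$$
Choose $l$ with $|E_{jl}|=t$, and let $\omega_l$ be the analogous modulus for the law of $S_l$. We prove three inequalities, in which $\tau\in(0,1)$ and the constants do not depend on $\tau$.

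*First inequality.* Let $\varphi_i(y)=(1-|y/\tau-i|)_+$ for $i\in\mathbb Z$. These functions sum to one, and $\sum_i|\varphi_i(y+s)-\varphi_i(y)|\le2\min(1,|s|/\tau)$. By (A.6), replacing $V/t$ by $U$ in their arguments costs $O(\varepsilon/\tau)$. Hence
$$\sum_i\big\|\mathbb E[\varphi_i(U)\mu_{tU}]-\mathbb E[\varphi_i(U)]\,\pi\big\|\lesssim\varepsilon/\tau .$$
On the support of $\varphi_i$, the shift $tU$ varies by at most $2\tau t$. Therefore
$$D\le C\varepsilon/\tau+\omega(2\tau t). \tag{A.7}$$

*Second inequality.* Put $\phi(z)=\|\mu_z-\mu\|$, which is even and subadditive. Replacing $S_l$ in $Z$ by an independent copy $S_l'$ shows that $\mathbb E\phi(t(S_l-S_l'))\le2D$. The density of $S_l-S_l'$ dominates the autocorrelation of $\min(f_l,1)$, which is continuous and positive at zero. So that density is bounded below on some $[-2c,2c]$. For $|z|\le ct$, average $\phi(z)\le\phi(y)+\phi(z-y)$ over $|y|\le ct$. This gives $\omega(ct)\lesssim D$, and subadditivity gives
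$$\omega(t)\le CD. \tag{A.8}$$

*Third inequality.* Let $\nu$ be the law of $Z$. Since $(1-\kappa)S_j=Y-V$, the law of $(1-\kappa)S_j$ is within $\varepsilon$ of the convolution of $\mu*\nu$ with the law of $-V$. Consequently
$$\omega(2\tau t)\le2\varepsilon+\sup_{|z|\le4\tau t}\|\mu*(\nu_z-\nu)\| .$$
Let $\bar\mu$ be $\mu$ convolved with the uniform law on $[0,t]$. Then $\|\mu-\bar\mu\|\le\omega(t)$. The distributional derivative of $\bar\mu$ is $(\mu-\mu_t)/t$, so $\|\bar\mu_z-\bar\mu\|\le|z|\omega(t)/t$. Also $\|\nu_z-\nu\|\le\omega_l(|z|/t)$. Splitting $\mu=(\mu-\bar\mu)+\bar\mu$ yields
$$\omega(2\tau t)\le2\varepsilon+\big(\omega_l(4\tau)+4\tau\big)\,\omega(t). \tag{A.9}$$

As $S_l$ has a density, $\omega_l(4\tau)\to0$ when $\tau\to0$. For a small fixed $\tau$, inequalities (A.7)–(A.9) give $D+\omega(t)\lesssim\varepsilon$.

Since $P(|Z|\le t)\gtrsim1$, it follows that $\|\pi-\mu\|\lesssim\varepsilon$, and so $\mathbb E\phi(Z)\lesssim\varepsilon$. Let $T=E_{jk}S_k$. The event $|Z-T|\le t$ is independent of $T$ and has probability bounded below, so $\mathbb E\phi(T)\lesssim\varepsilon$. Finally,
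$$\|P_{E_{jk}}-P_0\|=\mathbb E\phi(T+E_{jk}s_k)\lesssim\mathbb E\phi(T)+\omega(t)\lesssim\varepsilon. \qquad ∎$$

**Proof of Proposition 2.** Suppose that $\Omega_n$ holds eventually. The error matrices are then bounded. Let $E_*$ be one of their limit points. Along the corresponding subsequence, the pair laws with fixed coefficients converge weakly.

By Lemma 1, each pair law of $I_d+E_*$ satisfies $\sum_i|Q(R_i)-Q^\times(R_i)|\le C\varepsilon$ for all finite families of disjoint rectangles whose endpoints are not atoms of the marginals. Finite unions of such rectangles approximate every Borel set in $(Q+Q^\times)$-measure. Hence $\|Q-Q^\times\|\le C\varepsilon$, and Lemma 4 proves the bound.

Let $v_j\in(0,\infty]$ be the essential variation of $f_j$. In the original coordinates, $\phi(z)/|z|$ is at most $v_j$ and tends to $v_j$ as $z\to0$. By Fatou's lemma, $\|P_u-P_0\|/|u|$ tends to $v_j\mathbb E|S_k|$, and it never exceeds this value. Moreover, $\|P_u-P_0\|$ is continuous in $u$ and positive for $u\ne0$, because coordinates $j$ and $k$ are then dependent. The last two claims follow. ∎

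### A.3 Proof of Proposition 3

For tame densities, Lemma 3(b) extends from smoothed translates and intervals to individual translates and Borel sets.

**Lemma 5.** *In Lemma 3, let $\mu$ have a tame density $f$, and take $K$ large and $x_0$ small. For fixed $L$, every scale $x$ satisfies*
$$\mu_z(R)\approx_{a_x,b_x}\mu(R)\qquad\text{for all Borel sets }R\text{ and all }|z|\le L|x|.$$
*In addition, $\|\mu_z-\mu\|\lesssim|z|^{c}$ for some $c>0$ and all $z$.*

*Proof.* Drop the subscripts on $a,b$. We may assume that $x>0$ and $a,b\le1$. By chaining, it suffices to treat $|z|\le x/4$. Call a side of a point of $\Gamma$ *singular* if (F) fails there. We place the point under consideration at $0$ and describe its right side. The left side is treated in the same way.

*Step 1: regular variation.* On a singular side, $f$ is monotone near $0$, and $g=|f'|$ has index $\beta-2$ for some $\beta>0$. We use Karamata's theorem and Potter's bounds (Bingham et al., 1987, Section 1.5). The latter say that a function $h$ of index $\iota$ satisfies
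$$h(y)/h(y')\lesssim\max\{(y/y')^{\iota-\xi},(y/y')^{\iota+\xi}\}$$
near zero, for any fixed $\xi>0$. There are three cases.

- If $f(0+)=\infty$, then $\beta\le1$ and $f$ has index $\beta-1$. When $\beta<1$, also $yg(y)\asymp f(y)$.
- If $f(0+)=0$, then $\beta\ge1$ and $f$ has index $\beta-1$.
- Otherwise $f\asymp1$ and $\beta\ge1$. Infinite Fisher information forces $\beta\le3/2$.

In every case $f$ has index above $-1$, and $g/f$ has negative index. So there is a small $r$ such that, on $(0,2r]$,
$$F(s):=\int_0^sf\asymp sf(s),\qquad (g/f)(y)\lesssim(g/f)(s)\ \text{ for }y\ge s,$$
and $f,g,F$ change by bounded factors when their argument does. Choose $r$ so that the $3r$-neighborhoods of the points of $\Gamma$ are disjoint. Let $K$ contain them, and take $x_0\le r/8$.

Apply (A.5) with $y=4x$ and $y'=s+3x$, where $8x\le s\le r$. Monotonicity gives $|G(y')-G(y)|\ge\frac x4\int_{7x}^sg$. Regular variation then yields
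$$x\int_{x/2}^sg\lesssim a+b^2+b\sqrt{F(s)}\qquad\text{for all }x\le s\le r. \tag{A.10}$$

*Step 2: sets $R\subset[x,r]$ on a singular side.* Here $|\mu_z(R)-\mu(R)|\lesssim x\int_Rg$. Choose $s$ with $F(s)=\mu(R)$. If $s\ge x$, then
$$\int_Rg\lesssim\int_x^sg+\frac{g(s)}{f(s)}F(s)\lesssim\int_{x/2}^sg,$$
and (A.10) proves the claim. If $s<x$, then $x\int_Rg\lesssim x^2g(x)\,\mu(R)/F(x)$, and (A.10) at the point $x$ proves it.

*Step 3: sets near a point of $\Gamma$.* Put $f_\pm=f(\pm x)$. We first show that
$$\mu(R)\approx f_+|R|\qquad\text{for all Borel }R\subset(0,8x]. \tag{A.11}$$
Under (F), $f$ is bounded there and $|\sqrt f-\sqrt{f_+}|\lesssim\sqrt x$. The square roots of the two sides of (A.11) thus differ by $O(x)=O(a+b)$, and rule 3 applies.

On a singular side, put $M=x^2g(x)$. Karamata's theorem and (A.10) give
$$\int_0^{8x}|f-f_+|\lesssim\int_0^{8x}yg(y)\,dy\lesssim M\lesssim a+b^2+b\sqrt{xf_+}.$$
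If $b\sqrt{xf_+}\le a+b^2$, this proves (A.11). Otherwise $M\lesssim b\sqrt{xf_+}$. For $\beta<1$ we have $M\asymp xf_+$, so $M\lesssim b^2$, which again suffices. For $\beta\ge1$, Potter's bounds give $|f(y)-f_+|\lesssim xg(x)(x/y)^{1/4}$ on $(0,8x]$. Hence
$$\int_0^{8x}(f-f_+)^2\lesssim M^2/x\lesssim b^2f_+,$$
and (A.11) follows from Cauchy–Schwarz.

Integrating (A.11) and its left-hand version over the level sets of $H$ gives $G(\pm4x)\approx f_\pm\int H$, where $\int H\asymp x$. These relations also give $\mu([-7x,7x])\lesssim x(f_++f_-)+a+b^2$. Now (A.5) at the points $\pm4x$ implies $xf_+\approx xf_-$. By rule 2, $\mu(R)\approx f_+|R|$ for all Borel $R\subset[-8x,8x]$. Since Lebesgue measure is translation invariant, the claim holds for $R\subset[-x,x]$.

*Step 4: the remaining region.* For $y$ outside the regions treated so far, the segment from $y-z$ to $y$ lies in a fixed open set on which $f$ has finite Fisher information. For Borel sets $R$ in this region,
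$$\big|\sqrt{\mu_z(R)}-\sqrt{\mu(R)}\big|\le\big\|\sqrt{f(\cdot-z)}-\sqrt f\big\|_{L^2(R)}\lesssim x\lesssim a+b .$$
Rule 3 applies, and summing over the finitely many regions proves the first assertion.

For the second, let $z$ be small. The mass within $3|z|$ of $\Gamma$ is $O(|z|^c)$. The rest of a singular side contributes at most $|z|\int_{|z|}^{2r}g=O(|z|^c)$, and the remaining region contributes $O(|z|)$. ∎

The next lemma turns such comparisons into indistinguishability. Part (b) is a variant of the known fact that thresholding a likelihood ratio preserves squared Hellinger distance up to a logarithm (see Pensia et al., 2024).

**Lemma 6.** *Let $P,P'$ have densities $p,p'$ with respect to $M=P+P'$.*

*(a) There is a universal $c_0>0$ such that $P,P'$ are $(N,\varepsilon)$-indistinguishable, for $\varepsilon\le1$, whenever some set $\mathcal B$ satisfies*
$$\int_{\mathcal B}|p-p'|\,dM\le c_0(\varepsilon+1/N),\qquad\int_{\mathcal B^c}(\sqrt p-\sqrt{p'})^2\,dM\le c_0/N .$$

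*(b) If $0<\Lambda\le1/2$ and $|P(R)-P'(R)|\le\eta+\Lambda\sqrt{M(R)}$ for all Borel $R$, then for some $\mathcal B$ these integrals are at most $4\eta$ and $C\Lambda^2\log(1/\Lambda)$.*

*Proof.* (a) Replace both densities by $\min(p,p')$ on $\mathcal B$ and renormalize. Each law moves by at most $c_0(\varepsilon+1/N)$ in total variation distance. The new laws have squared Hellinger distance $O(c_0/N)$, so their $N$-fold products are at total variation distance $O(\sqrt{c_0})$.

The adversary couples each observation with one from the new law, and does nothing if this would exceed the budget. Exceeding it takes at least $\max(1,\varepsilon N)$ changes, which has probability at most $2c_0$ by Markov's inequality. The two error probabilities of any test thus sum to at least $1-4c_0-O(\sqrt{c_0})>1/2$.

(b) Put $h=|p-p'|\le1$. Splitting by the sign of $p-p'$ gives $\int_Rh\,dM\le2\eta+2\Lambda\sqrt{M(R)}$. Let $s_0$ be the smallest $s\ge0$ with $\int_{h>s}h\,dM\le4\eta$, and take $\mathcal B=\{h>s_0\}$. For $0<s<s_0$,
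$$sM(h>s)\le\int_{h>s}h\,dM\le4\Lambda\sqrt{M(h>s)}.$$
Since $(\sqrt p-\sqrt{p'})^2\le h^2$, the second integral is at most
$$\int_0^12s\min(2,16\Lambda^2/s^2)\,ds\lesssim\Lambda^2\log(1/\Lambda).\qquad ∎$$

**Proof of Proposition 3.** Work on $\Omega_n\cap\{3\Delta_n\le\lambda_0\}$, where $\widehat WA$ is $(C\varepsilon,C\lambda)$-separating. Fix this matrix. We may assume that $u=E_{jk}\ne0$. Put $T=uS_k$.

For a Borel set $R\subset\mathbb R^d$, let $p,p'$ be its conditional probabilities under $P_0,P_u$ given $S_{-j}$. They are the measures of the same section of $R$ under $\mu$ and $\mu_{T+us_k}$.

Consider the disjoint cells $\{T/x\in[1,2)\}$, one for each scale. Add the cell $\{|T|<t\}$, and assign it to a scale $x=\pm t$ with $q_x\gtrsim1$. By Lemma 3, a cell $\mathcal A$ of scale $x$ has probability $O(q_x)$, and the complement of all cells has probability $O(\varepsilon+\lambda^2)$. Lemma 5 and Cauchy–Schwarz give
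$$\mathbb E\big[1_{\mathcal A}|p-p'|\big]\lesssim q_xa_x+\lambda^2+\lambda\sqrt{\mathbb E[1_{\mathcal A}(p+p')]}.$$
By the last assertion of Lemma 5, the cells with $|x|\le n^{-1/c}$ contribute $O(1/n)$ in total. Only $O(\log n)$ cells remain. Summing over them yields
$$|P_u(R)-P_0(R)|\lesssim\varepsilon+\Lambda^2+\Lambda\sqrt{P_u(R)+P_0(R)},\qquad\Lambda^2=\frac{\log^2n}{n}.$$
By Lemma 6, $P_u$ and $P_0$ are $(\lfloor cn/\log^3n\rfloor,C\varepsilon)$-indistinguishable. ∎

### A.4 Proof of Proposition 4

As in the negative result of Compton and Valiant (2025), we hide fine random structure in a smooth density. A category argument then produces one fixed density.

Put $N=\lfloor\log n\rfloor$. Let $O_n$ be the set of densities of $S_1$ for which the second inequality of the proposition holds and
$$\inf_{e^{-n}\le|u|\le1}\mathrm{TV}(P_u^N,P_0^N)>0.8 . \tag{A.12}$$
Condition (A.12) implies the first inequality. The set $O_n$ is open in the complete space of densities with the $L^1$ metric. By Baire's theorem, it suffices to show that $\bigcup_{n\ge m}O_n$ is dense for every $m$.

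Densities with finite Fisher information are dense. Fix one of them, $f_0$, and let $\xi\in(0,1)$. Under $f_0$ we have $\mathrm{TV}(P_0^n,P_{2/n}^n)=O(n^{-1/2})$. Choose $n\ge m$ so large that one of the two error probabilities in the proposition exceeds $0.4$ under $f_0$, and so large that $\mathrm{TV}(P,P')\ge\xi/5$ implies $\mathrm{TV}(P^N,P'^N)\ge0.9$.

Divide the line into $2M$ intervals of equal $f_0$-probability, grouped in consecutive pairs. On each pair multiply $f_0$ by $1+\xi$ and $1-\xi$, in an order chosen by an independent fair coin. The resulting density $f$ satisfies $\|f-f_0\|_1=\xi$.

Averaged over the coins, the law of the sample agrees with its law under $f_0$ on the event that the $n$ values of $S_1$ fall in different pairs. This event has probability at least $1-n^2/M$. So for large $M$, some outcome $f_M$ has an error probability above $1/3$.

Let $\ell_u$ be the density of $uS_2$. Suppose that $M\to\infty$ and $u_M\to u_*$, with $e^{-n}\le|u_M|\le1$. The laws with densities $f_M$ converge weakly to that with density $f_0$. By Scheffé's lemma, $f_M*\ell_{u_M}\to h=f_0*\ell_{u_*}$ in $L^1$. Weak lower semicontinuity and the triangle inequality give
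$$\liminf\|f_M-f_M*\ell_{u_M}\|_1\ge\max\{\|f_0-h\|_1,\ \xi-\|f_0-h\|_1\}\ge\xi/2 .$$
These two densities are the first marginals of $P_0$ and $P_{u_M}$. By compactness, $\mathrm{TV}(P_u,P_0)\ge\xi/5$ for all $e^{-n}\le|u|\le1$ once $M$ is large. Hence $f_M\in O_n$. ∎

### A.5 Proof of Corollary 1

*Upper bound.* Work on the event used for Proposition 3. Put $u=E_{jk}$ and $\bar\eta=\varepsilon+\lambda^2$. We claim that
$$\min\{1,(|u|/y)^\gamma\}\lesssim\bar\eta/y+\lambda^2/y^2\qquad(0<y\le1). \tag{A.13}$$
This is trivial for $y\lesssim t$, because $t\lesssim\varepsilon+\lambda$. The same bound on $t$ proves it for the exponent $2$.

Lemma 3(a) gives $q_x\lesssim\varepsilon/|x|+\lambda^2/x^2$. Summing over scales and using Lemma 3(c), we find that $P(|uS_k|>y)$ is bounded by a multiple of the right side of (A.13). This proves the claim for the exponent $\alpha$.

For $\beta<2$, let $F(s)$ be the mass within distance $s$ of an endpoint with shape $\beta$. For $t\le s\le r$, with $r$ small, we have $F(s)\asymp s^\beta$ and $F(s+t)-F(s)\asymp ts^{\beta-1}$. Lemma 5, at a scale $x=\pm t$ with $q_x\gtrsim1$, gives
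$$ts^{\beta-1}\lesssim\bar\eta+\lambda s^{\beta/2}.$$
Taking $s=t/y$ proves the claim for the exponent $\beta$. So (A.13) holds.

The choice $y=1$ gives $|u|\lesssim\bar\eta^{1/\gamma}$. If $\gamma>1$ and $\bar\eta\le c\lambda$, the choice $y=\lambda^2/\bar\eta$ gives $|u|\lesssim\bar\eta(\bar\eta^2/\lambda^2)^{1/\gamma-1}$. If $\bar\eta>c\lambda$, then $|u|\lesssim\varepsilon+\lambda\lesssim\bar\eta$. As $\lambda^2\asymp(\log n)/n$, the upper bound follows.

*Lower bound.* Return to the original coordinates. For the laws considered, $\|\mu_z-\mu\|\lesssim\min\{1,|z|^{\min(\beta,1)}\}$. Since $\alpha\notin\{1,\beta\}$, integration gives
$$\|P_u-P_0\|\lesssim|u|^{\min(\gamma,1)}.$$
Lemma 6(a) with $\mathcal B=\mathbb R^d$ settles the case $\gamma\le1$. For $\gamma>1$ it gives $r_{jk}(n,\varepsilon)\gtrsim\eta$.

Let $\gamma>1$ and put $\theta=1/(n\eta)\le1$. Given the shift $z=uS_k$, let the section of $\mathcal B$ be the whole line if $|z|>\theta$. Otherwise let it consist of the points within $2|z|/\theta$ of an endpoint of the support when $\beta<2$, and let it be empty when $\beta=2$.

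For $\beta<2$ the density is unimodal. At a small distance $y$ from an endpoint it satisfies $f\lesssim y^{\beta-1}$ and $((\sqrt f)')^2\lesssim y^{\beta-3}$. For $|z|\le\theta$, the two conditional integrals in Lemma 6(a) are therefore bounded by multiples of
$$\theta(|z|/\theta)^\beta\qquad\text{and}\qquad\theta^2(|z|/\theta)^\beta .$$
The same holds for $\beta=2$. For $|z|>\theta$, the first integral is $O(|z|)$ and the second is zero. Since $\alpha>1$ and $\alpha\ne\beta$,
$$\mathbb E\min\{(|uS_k|/\theta)^\beta,\ |uS_k|/\theta\}\lesssim(|u|/\theta)^\gamma .$$
Both conditions of Lemma 6(a) thus hold when $(|u|/\theta)^\gamma\le cn\eta^2$. This gives $r_{jk}(n,\varepsilon)\gtrsim\eta(n\eta^2)^{1/\gamma-1}$. ∎
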